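# Stopping Kleinberg's Algorithm Early: How Many Iterations Are Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the framework of Borodin, Roberts, Rosenthal and Tsaparas, the first step of Kleinberg's hubs and authorities algorithm is stable under a bounded number of link changes, and its limit is not. We determine where stability is lost, in the worst case over graphs whose number of links $m$ tends to infinity. Under $L_1$ normalization, the authority vector after $\ell$ matrix multiplications is stable exactly for $\ell\in\{1,2,4,6,8,10\}$. In these six cases its worst-case change has order $m^{-1}$, $m^{-1/2}$, $m^{-1/6}$, $m^{-1/12}$, $m^{-1/20}$ and $m^{-1/40}$. For the iterates $(A^TA)^n\mathbf 1$ we find the exact threshold under every $L_p$ normalization. They are stable if and only if $n\le5$ for $p=1$, $n\le 2p^2+1$ for integer $p\ge2$, and $n=o(\log N)$ for $p=\infty$, where $N$ is the number of pages.

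**Keywords:** link analysis, hubs, authorities, Kleinberg's algorithm, stability, counting walks.

## 1 Introduction

Kleinberg's algorithm [6] is usually analyzed through its limit, although any implementation stops after finitely many steps. Borodin, Roberts, Rosenthal and Tsaparas [2] make three observations that bear on this. The first step of the algorithm is their pSALSA algorithm, which is stable. The limit is unstable. And each iterate $(A^TA)^n\mathbf 1$ is a ranking algorithm in its own right, being proportional to the stationary distribution of a natural random walk. We ask which of the intermediate algorithms are stable.

One might expect that all of them are. The instability of the limit is shown with two communities whose eigenvalues are nearly equal, and a fixed number of steps cannot amplify a tiny eigenvalue gap. This expectation is wrong. Let $K_\ell$ be the algorithm that outputs the authority weights after $\ell$ multiplications by $A$ or $A^T$. With stability as defined in [2], we prove the following.

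- Under $L_1$ normalization, $K_\ell$ is stable for $\ell=1,2,4,6,8,10$, and we find the exact order of its sensitivity. For $\ell=3,5,7,12$ one link can move a constant fraction of the weight, but no bounded change can move almost all of it. For every other $\ell$, one link can move almost all of it (Theorem 1).
- For each finite $p\ge1$ there is an explicit $\tau(p)$ such that $K_{2n}$ is stable under $L_p$ normalization exactly when $n<\tau(p)$. For integer $p\ge2$ it equals $2p^2+2$ (Theorem 2 and Corollary 1).
- For odd $\ell$ and finite $p\ge2$, stability holds when $\ell\le2p^2$ and fails when $\ell\ge2(p+2)^2$ (Theorem 3). For large $p$ this is half the number of steps available in the even case.
- Under $L_\infty$ normalization, $K_{2n}$ is stable exactly when $n=o(\log N)$ (Theorem 4).

The parity of $\ell$ records whether the hubs or the authorities are updated first. This choice, which is often treated as immaterial, decides whether the $L_1$-normalized authority vector is stable for one iteration or for five.

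The instability does not come from nearly equal eigenvalues. A tree can supply many short walks while its walk count grows slowly with the length. A star can do the opposite. One link between them creates walks that have both advantages, and these can outnumber all the others.

## 2 Previous Work

### 2.1 The Stability of Kleinberg's Algorithm

The definition of stability is from [2], as is the fact that stability under $L_p$ normalization implies stability under $L_q$ normalization for $q>p$. Our results show that the converse fails.

Ng, Zheng and Jordan [9] relate the sensitivity of the limit to the eigenvalue gap. Lempel and Moran [8] prove that the limit is rank unstable even on authority connected graphs. Donato, Leonardi and Tsaparas [4] prove its stability on a class of random graphs, and Peserico and Pretto [10] show that the iterates can converge slowly in rank. For other centralities based on walks, Pozza and Tudisco [11] bound the effect of link changes, and Arrigo, Bertaccini and Filippo [1] give formulas for the walks that are lost. To our knowledge, the worst-case stability of $K_\ell$ was not known for any $\ell\ge2$.

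### 2.2 Inequalities for Walks

Kopparty and Rossman [7] compare homomorphism counts, including walk counts, through linear programs in their exponents. This point of view led us to our examples. We also use Carne's Chebyshev expansion [3] in Section 5.4, and the following result in Sections 5.2 and 5.3.

**Sağlam's inequality** ([12], Theorem 1.3). *Let $S$ be a symmetric nonnegative matrix and let $g,h$ be nonnegative vectors of Euclidean norm 1. If $t\ge s\ge1$ have the same parity, then $\langle g,S^th\rangle^{1/t}\ge\langle g,S^sh\rangle^{1/s}$.*

## 3 The Truncated Kleinberg Algorithm

Let $G$ be a directed graph with $N$ pages, $m\geq1$ links and adjacency matrix $A$. Form the undirected bipartite graph that has a *hub* copy and an *authority* copy of each page, and one edge for each link. Let $B$ be its adjacency matrix, and let $\sigma=\|B\|\ge1$ be the spectral norm. All walks are walks in this bipartite graph. We write $\delta_u$ for the indicator vector of a vertex, $\mathbf 1_Y$ for that of a set, and $\mathbf 1_a$ for that of the authority side.

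Put $w_t=B^t\mathbf 1$, so that $w_t(u)$ counts the walks of length $t$ from $u$. A walk can be extended by stepping back, so $w_t\le w_{t+1}$ for $t\ge1$.

**Definition 1** *The algorithm $K_\ell$ outputs the restriction $a=a(G)$ of $w_\ell$ to the authorities. Thus $a=(A^TA)^n\mathbf 1$ if $\ell=2n$, and $a=(A^TA)^{n-1}A^T\mathbf 1$ if $\ell=2n-1$.*

The algorithm $K_1$ is pSALSA. After $n$ iterations, Kleinberg's own order of updates gives $K_{2n-1}$, and the order used in Theorem 1 of [2] gives $K_{2n}$.

For $1\le p\le\infty$ we write
$$\theta=1/p,\qquad W=\|a\|_1,\qquad Q=\|a\|_p,\qquad Z=N^{1-\theta}Q .$$
Hölder's inequality gives $W\le Z$. The entries of $a$ are integers and are at least the in-degrees, so $Q\ge m^\theta$. For two graphs on the same pages, define
$$D_p(G',G'')=N^{\theta-1}\min_{\gamma',\gamma''\ge1}\left\|\gamma'\frac{a(G')}{Q(G')}-\gamma''\frac{a(G'')}{Q(G'')}\right\|_1 .$$

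**Definition 2** ([2], Definition 7) *$K_\ell$ is $L_p$-stable if, for every fixed $k$, we have $D_p(G',G'')\to0$ along every sequence of pairs that differ in at most $k$ links and whose number of links tends to infinity.*

Except in Section 5.4, the numbers $\ell,p,k$ are fixed and implied constants may depend on them. We write $G^+$ for a graph obtained from $G$ by adding at most $k$ links, and mark its quantities by a superscript $+$. Put
$$E=B^+-B,\qquad J=W^+-W .$$
Then $\|E\|\le k$, and $J$ counts the new walks of length $\ell$ that start at authorities. The next two lemmas reduce stability to estimating $J/Z$.

**Lemma 1** *Let $G=G'\cap G''$ and $G^+=G'\cup G''$. Then $D_p(G',G'')\le J/Z$ and $D_1(G',G'')\le2-2W/W^+$.*

**Proof:** Both $a(G')$ and $a(G'')$ lie entrywise between $a$ and $a^+$. For the first bound, take $\gamma'=Q(G')/Q$ and $\gamma''=Q(G'')/Q$. For the second, take $\gamma'=\gamma''=1$ and note that both probability vectors dominate $a/W^+$. □

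**Lemma 2** *Let $M$ be an integer and let $M^\theta\le q\le M^\ell$. Suppose that $H$ has $O(M)$ pages, that $\|a(H)\|_p=O(q)$, and that adding $k$ links to $H$ creates $J$ new walks. Then there are graphs $G,G^+$ with at least $M$ links such that*
$$D_p(G,G^+)=\Omega\left(\min\left\{1,\ \frac{J}{M^{1-\theta}q}\right\}\right).$$

**Proof:** Let $G$ be the disjoint union of $H$ and a $d$-regular bipartite graph with $M$ hubs and $M$ authorities, where $d=\lceil(q/M^\theta)^{1/\ell}\rceil\le M$. Add the $k$ links to get $G^+$. The regular part has total weight $V=Md^\ell$, and both $V$ and $Z$ are $\Theta(M^{1-\theta}q)$.

Put $U=W-V$. For $\alpha\ge1/Q$ and any $\beta$,
$$\|\alpha a-\beta a^+\|_1\ge|\alpha-\beta|V+|\alpha U-\beta(U+J)| .$$
The right side is least at $\beta=\alpha$ or at $\beta=\alpha U/(U+J)$, where it equals $\alpha J$ or $\alpha VJ/(U+J)$. Since $U,V\le Z$, we obtain $D_p\ge (V/Z)\cdot J/(Z+J)$. □

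When $p=1$ and $H$ has no isolated pages, it has at most $2W(H)$ pages, so we may take $M=q$.

## 4 Walks and the Authority Weights

### 4.1 Upper Bounds

Suppose that $s\ge1$ and $w_s(u)>0$. Let $Y$ be the set of endpoints of the walks of length $s$ from $u$. Define $y$ and $\lambda$ by
$$y=|Y|^{1/2},\qquad w_s(u)=y\lambda^s .$$
With $h=\mathbf 1_Y/y$ we have $\lambda^s=\langle\delta_u,B^sh\rangle$. Since $|Y|\le w_s(u)$, it follows that
$$1\le y\le\lambda^s,\qquad y^2\le N,\qquad \lambda\le\sigma. \tag{1}$$
For $s=0$ we set $y=\lambda=1$.

We will twice use a consequence of Jensen's inequality and the spectral theorem: for a unit vector $h$, the quantity $\|B^jh\|_2^{1/j}$ is nondecreasing in $j$.

**Lemma 3**

*(a) If $\ell=2n$, $s\le n$, and $Y$ consists of authorities, then $y^{2\theta}\lambda^\ell\le Q$.*

*(b) If $u$ is an authority and $\ell-s\geq0$ is even, then $y\lambda^\ell\le Q$.*

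*(c) If $u$ is a hub and $\ell-s>0$ is odd, then $y\lambda^{\ell-1+2\theta}\le Q$.*

**Proof:** The case $s=0$ is trivial. For (a), we have $\lambda\le\|B^sh\|_2^{1/s}\le\|B^nh\|_2^{1/n}$. Hence
$$y^2\lambda^\ell\le\langle\mathbf 1_Y,B^\ell\mathbf 1_Y\rangle\le\sum_{v\in Y}a(v)\le y^{2-2\theta}Q .$$

Sağlam's inequality gives $w_t(u)\ge y\lambda^t$ for every $t\ge s$ of the same parity as $s$. Taking $t=\ell$ proves (b).

For (c), let $d$ be the degree of $u$. Every neighbor of $u$ has weight at least $w_{\ell-1}(u)$, and these weights sum to $w_{\ell+1}(u)$. Therefore $w_{\ell-1}(u)\le d^{-\theta}Q$ and $w_{\ell+1}(u)\le d^{1-\theta}Q$. It follows that
$$y\lambda^{\ell-1+2\theta}\le w_{\ell-1}(u)^{1-\theta}\,w_{\ell+1}(u)^\theta\le Q. \qquad\square$$

**Lemma 4**

*(a) If $\ell$ is even then $\sigma^\ell\le Q$. If $\ell$ is odd then $\sigma^{\ell-1+2\theta}\le Q$.*

*(b) If $\ell=2n$, $v$ is a hub, and $j\le n$, then $\|B^j\delta_v\|_2\le Q^{j/(\ell+2\theta)}$.*

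**Proof:** (a) For $\ell=2n$, the largest row sum of $(A^TA)^n$ is at least its spectral radius $\sigma^\ell$.

For odd $\ell$, take nonnegative vectors $\phi$ on the authorities and $\psi$ on the hubs with $B\psi=\sigma\phi$ and $B\phi=\sigma\psi$. Scale them so that $\max\psi=\psi(v)=1$. Then $a\ge\sigma^\ell\phi$. On the neighbors of $v$, the entries of $\phi$ are at least $1/\sigma$ and sum to $\sigma$. Hence $\|\phi\|_p\ge\sigma^{2\theta-1}$.

(b) We may assume that $v$ is not isolated. Put $\rho=\|B^{n+1}\delta_v\|_2^{1/(n+1)}$. Then $\|B^j\delta_v\|_2\le\rho^j$, and in particular the neighborhood $\Gamma$ of $v$ has at most $\rho^2$ vertices. So
$$\rho^{\ell+2}=\langle\mathbf 1_\Gamma,B^\ell\mathbf 1_\Gamma\rangle\le|\Gamma|^{1-\theta}Q\le\rho^{2-2\theta}Q. \qquad\square$$

For $\ell=2n$ we can cut every walk at its midpoint. Put $f=B^n\mathbf 1_a$ and $\Delta=\|f^+-f\|_2$. Since $W=\|f\|_2^2$,
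$$J\le2\sqrt W\,\Delta+\Delta^2. \tag{2}$$
Splitting walks at their first new edge, as in [1], gives
$$f^+-f=\sum_{s=0}^{n-1}(B^+)^{n-1-s}EB^s\mathbf 1_a. \tag{3}$$

**Lemma 5** *Let $\ell=2n$. Put $\ell_s=\ell$ for odd $s$ and $\ell_s=\ell+2\theta$ for even $s$. Then*
$$\Delta=O\Big(\max_{0\le s<n}\ \max_u\ w_s(u)\,Q^{(n-1-s)/\ell_s}\Big),$$
*where $u$ ranges over hubs for odd $s$ and over authorities for even $s$.*

**Proof:** The vector $EB^s\mathbf 1_a$ is a sum of at most $k$ terms $w_s(u)\delta_v$, with $u$ as stated and $v$ on the opposite side. Let $j=n-1-s$ and expand $(B+E)^j\delta_v$.

By Lemma 4, the term $B^j\delta_v$ has norm at most $Q^{j/\ell_s}$. Every other term contains a factor $E$, so its norm is $O(\sigma^{j-1})=O(Q^{(j-1)/\ell})$. Finally, $(j-1)/\ell\le j/(\ell+2\theta)$. □

### 4.2 A Tree and a Star

In a complete $b$-ary tree of depth $s$, a walk of length $\ell$ from depth $j$ takes at most $(\ell+s-j)/2$ steps away from the root. So a vertex at depth $j$ satisfies
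$$w_\ell\le2^\ell b^{(\ell+s-j)/2}. \tag{4}$$

Let $\ell=2n$, let $s\le n$ be odd, and put
$$\kappa_s=\max\{2s\theta,\ s-1+2\theta\},\qquad q=b^{(\ell+\kappa_s)/2},\qquad g=\lceil q^{1/n}\rceil .$$
The graph $H_s$ has two components. One is a complete $b$-ary tree of depth $s$ whose root is a hub. The other is a star in which $g$ hubs point to one authority.

The authorities of the tree lie at the odd depths $j$, with $b^j$ of them at depth $j$. By (4), their weights have $L_p$ norm $O(q)$. The center of the star has weight $g^n$. Hence $\|a(H_s)\|_p=O(q)$.

Now add a link from the root to the center. A new walk can climb from a leaf to the root, cross the link, and stay in the star. Therefore
$$J\ge b^sg^{\,n-(s+1)/2}. \tag{5}$$
If $s<n$, it can instead spend $2(n-1-s)$ steps in the star, cross back, and descend to a leaf. Therefore
$$J\ge b^{2s}g^{\,n-1-s}. \tag{6}$$

## 5 The Stability Thresholds

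### 5.1 Normalization in $L_1$

Let $\varepsilon_\ell(m,k)\le2$ be the supremum of $D_1$ over all pairs of graphs that have at least $m$ links each and differ in at most $k$ links.

**Theorem 1** *Fix $k\ge1$.*

*(i) For $\ell=1,2,4,6,8,10$ we have $\varepsilon_\ell(m,k)=\Theta(m^{-\alpha})$ with $\alpha=1,\frac12,\frac16,\frac1{12},\frac1{20},\frac1{40}$, respectively.*

*(ii) For $\ell=3,5,7,12$ there is a $c>0$ such that $c\le\varepsilon_\ell(m,k)\le2-c$ for all large $m$.*

*(iii) For every other $\ell$ we have $\varepsilon_\ell(m,k)=2$.*

We first bound the number of new walks, and then give matching examples. Throughout this subsection $\theta=1$ and $Q=Z=W$.

**Proposition 1** *In case (i), $J/W=O(W^{-\alpha})$. In case (ii), $J/W=O(1)$.*

**Proof:** For $\ell=1$ we have $J\le k$.

*Even $\ell=2n$.* For $u$ as in Lemma 5 and $1\le s<n$, inequality (1) and Lemma 3(a) give
$$w_s(u)^{(n+s)/s}=y^2\,y^{(n-s)/s}\lambda^{n+s}\le y^2\lambda^{2n}\le W .$$
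By Lemma 5, $\Delta=O(W^{e_n/2})$, where $e_n$ is the maximum over $0\le s<n$ of
$$\frac{2s}{n+s}+\frac{n-1-s}{n}\quad(s\text{ odd}),\qquad\quad\frac{2s}{n+s}+\frac{n-1-s}{n+1}\quad(s\text{ even}).$$
The values are as follows, with the maxima in bold.

| | $s=0$ | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|---|---|
| $n=1$ | **0** | | | | | |
| $n=2$ | 1/3 | **2/3** | | | | |
| $n=3$ | 1/2 | **5/6** | 4/5 | | | |
| $n=4$ | 3/5 | **9/10** | 13/15 | 6/7 | | |
| $n=5$ | 2/3 | 14/15 | 19/21 | **19/20** | 8/9 | |
| $n=6$ | 5/7 | 20/21 | 13/14 | **1** | 33/35 | 10/11 |

By (2), $J/W=O(W^{-(1-e_n)/2})$ for $n\le6$, as claimed.

*Odd $\ell=2n+1\in\{3,5,7\}$.* By reversal, $W$ counts the walks of length $\ell$ that start on either given side. We claim that for every vertex $u$,
$$w_s(u)\le W^{(s+1)/(\ell+1)}\qquad\text{if }s\le1\text{ or }s\ge n. \tag{7}$$
The case $s=0$ is trivial. For $s=1$, the star around $u$ gives $W\ge w_1(u)^{n+1}$. For $s\ge n$, let $S$ be the side on which the walks from $u$ end. Then $w_s(u)\le\sigma^{s-n}\|B^n\mathbf 1_S\|_2\le\sigma^{s-n}W^{1/2}$, and $\sigma^{\ell+1}\le W$ by Lemma 4(a).

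For $\ell=7$ we also need
$$w_2(u)\le W^{2/5},\qquad w_4(u)\le W^{3/5}. \tag{8}$$
Write $d_v$ for the degree of $v$. Walks that oscillate about a neighbor of $u$ give $W\ge\sum_{v\sim u}d_v^4$. Walks that oscillate about $u$ for five steps and then take any two steps give $W\ge d_u^3\,w_2(u)$. By Hölder's inequality, $w_2(u)^4\le d_u^3\sum_{v\sim u}d_v^4$. Hence $w_2(u)^5\le W^2$.

Next put $c_v=B^3(u,v)$, so that $w_3(u)=\sum c_v$ and $w_4(u)=\sum c_vd_v$. Walks that go from a neighbor of $u$ to $v$ in two steps and then oscillate about $v$ give $W\ge\sum c_vd_v^3$. Also $W\ge w_4(u)w_3(u)$. By Hölder's inequality, $w_4(u)^3\le w_3(u)^2\sum c_vd_v^3$. Hence $w_4(u)^5\le W^3$.

Splitting each new walk at its first new edge gives
$$J=O\Big(\sum_{s+t=\ell-1}\max_u w_s(u)\ \max_v w_t^+(v)\Big).$$
By (7) and (8), each term is at most $W^{1-\beta}(W^+)^\beta$ for some $\beta\le7/8$. So the ratio $\rho=W^+/W$ satisfies $\rho-1=O(\rho^{7/8})$, and it is bounded. □

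**Proposition 2** *For each $\ell\ge2$ there are graphs $H$ without isolated pages, and integers $q\to\infty$ with $W(H)=O(q)$, such that one added link gives*

- *$J/q=\Omega(q^{-\alpha})$ in case (i),*
- *$J/q=\Omega(1)$ in case (ii),*
- *$J/q\to\infty$ in case (iii).*

*In each family, $q$ ranges over a fixed power of the positive integers $b$.*

**Proof:** For $\ell=2n$ we use $H_s$. Here $q=b^{n+s}$, and (5) gives
$$J/q=\Omega\big(b^{\,(n(s-1)-s(s+1))/(2n)}\big).$$
For $n\le4$ take $s=1$, which gives $b^{-1/n}=q^{-1/(n(n+1))}$. For $n\ge5$ take $s=3$, which gives $b^{(n-6)/n}$. This equals $q^{-1/40}$ for $n=5$, equals 1 for $n=6$, and tends to infinity for $n\ge7$.

For $\ell=3,5,7$, take a hub with $b$ out-links and, disjointly, an authority with $b$ in-links. Then $W=2q$ with $q=b^{(\ell+1)/2}$. Link the two centers. There are $q$ walks that start at a leaf of the first star, cross the new link at their second step, and stay in the second star.

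For odd $\ell\ge9$, put $q=b^{(\ell+5)/2}$. Take a complete $b$-ary tree of depth 3 whose root is an authority, and a hub with $g=\lceil q^{2/(\ell+1)}\rceil$ out-links. By (4), $W=O(q)$. Link the hub to the root. There are $g^{(\ell-3)/2}b^3$ walks that spend $\ell-4$ steps in the star, cross the link, and descend the tree. Hence $J/q=\Omega(b^3/g^2)=\Omega(b^{(\ell-7)/(\ell+1)})$. □

**Proof of Theorem 1:** The upper bounds follow from Lemma 1 and Proposition 1, since $W\ge m-k$.

The lower bounds in (i) and (ii) follow from Proposition 2 and Lemma 2, on choosing $b$ so that $m\le q=O(m)$. For $\ell=1$, apply Lemma 2 to any fixed graph with a missing link, with $M=q=m$ and $J=1$.

In case (iii), enlarge $H$ by $\lceil\sqrt{qJ}\rceil$ disjoint links on new pages. These carry a fraction $1-o(1)$ of the weight before the change, and a fraction $o(1)$ after it. So for all $\gamma',\gamma''$ the distance is at least $(\gamma'+\gamma'')(1-o(1))$, and $D_1\to2$. □

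**Remark:** In Kleinberg's order of updates, the hub vector after $n$ iterations is the output of $K_{2n}$ on the reversed graph. So in one and the same run, the hub vector is $L_1$-stable for five iterations and the authority vector for only one.

### 5.2 Normalization in $L_p$: An Even Number of Steps

For $1\le p<\infty$ define
$$\tau(p)=\min_{s\text{ odd},\ s>p}\ \frac{(s+1)\max\{s,\ 1+p(s-1)/2\}}{s-p}.$$

**Theorem 2** *Let $1\le p<\infty$. Then $K_{2n}$ is $L_p$-stable if and only if $n<\tau(p)$.*

**Proof:** With $\ell=2n$, the condition $n<\tau(p)$ says that
$$\ell(s\theta-1)<(s+1)\kappa_s\qquad\text{for every odd }s\ge1. \tag{9}$$

*Instability.* Suppose that (9) fails for $s$. Then $s>p$, so $s\ge3$. Also $n\ge s(s+1)/(s-p)>s$. Take $H_s$ and $M=b^s$. Since $\kappa_s\le2s<\ell$, we have $g=O(b^2)$, and the hypotheses of Lemma 2 hold. By (6),
$$\frac{J}{M^{1-\theta}q}=\Omega\big(b^{s(1+\theta)}g^{-(s+1)}\big)=\Omega\big(b^{\,s\theta-1-(s+1)\kappa_s/\ell}\big)=\Omega(1).$$

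*Stability.* Assume (9). By Lemma 1, inequality (2) and $W\le Z$, it suffices to show that $\Delta=o(\sqrt Z)$. Consider one term of the maximum in Lemma 5. By (1), $\sqrt Z\ge y^{1-\theta}Q^{1/2}$. So the term divided by $\sqrt Z$ is at most $y^\theta\lambda^sQ^{-r_s}$, where
$$r_s=\frac{s+1}{\ell}\quad(s\text{ odd}),\qquad\quad r_s=\frac{s+1+\theta}{\ell+2\theta}\quad(s\text{ even}).$$
Since $Q\ge m^\theta\to\infty$, it is enough to bound $y^\theta\lambda^s$ by a power of $Q$ with exponent less than $r_s$. This is trivial for $s=0$.

Let $s\ge1$. Lemma 3 gives $y^{c_1}\lambda^{c_2}\le Q$ for two pairs $(c_1,c_2)$. One is $(2\theta,\ell)$. The other is $(1,\ell-1+2\theta)$ for odd $s$, and $(1,\ell)$ for even $s$. Choose the pair with the larger value of $c_1s+c_2$. That value is $\ell+\kappa_s$ for odd $s$. For even $s$ it is $\ell+\kappa'$, where $\kappa'=s\max\{1,2\theta\}$.

Together with $1\le y\le\lambda^s$, the chosen inequality confines $(\log y,\log\lambda)$ to a triangle. Evaluating at its vertices gives
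$$\log_Q(y^\theta\lambda^s)\le\max\left\{\frac{s}{c_2},\ \frac{s(1+\theta)}{c_1s+c_2}\right\}.$$

The first fraction is less than $r_s$. For odd $s$ this follows from $c_2\ge\ell-1>s$, and for even $s$ from $c_2=\ell>2s$.

For odd $s$, the second fraction is less than $r_s$ exactly when (9) holds for $s$. For even $s$, it is less than $r_s$ exactly when
$$\ell\big((s-1)\theta-1\big)<s\kappa'+(1+\theta)(\kappa'-2\theta s).$$
This follows from (9) for $s-1$, because $\kappa'\ge\kappa_{s-1}$ and $\kappa'\ge2\theta s$. □

**Corollary 1** *For integer $p\ge2$, the algorithm $K_{2n}$ is $L_p$-stable if and only if $n\le2p^2+1$.*

**Proof:** For $p\ge2$, the expression minimized in $\tau(p)$ is $(s+1)(1+p(s-1)/2)/(s-p)$, which is convex for $s>p$. Its values at $s=2p-1$, $2p+1$ and $2p+3$ are
$$2p^2+\frac{2p}{p-1},\qquad 2p^2+2,\qquad 2p^2+2+\frac{4p-2}{p+3}.$$
The middle value is the least, so $\tau(p)=2p^2+2$. □

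In particular, with the Euclidean normalization of [6], the iterates $(A^TA)^n\mathbf 1$ are stable exactly for $n\le9$.

### 5.3 Normalization in $L_p$: An Odd Number of Steps

**Theorem 3** *Let $2\le p<\infty$ and let $\ell$ be odd. Then $K_\ell$ is $L_p$-stable if $\ell\le2p^2$, and it is not $L_p$-stable if $\ell\ge2(p+2)^2$.*

**Proof:** Put $L=\ell-1+2\theta$, so that $\ell-1\le L\le\ell$.

*Stability.* For $\ell=1$ we have $J/Z\le k/m$, so let $3\le\ell\le2p^2$. Expanding $W^+=\mathbf 1_a^T(B+E)^\ell\mathbf 1$ expresses $J$ as a sum over the words in $B$ and $E$ that contain an $E$. Consider a word with $s$ letters before its first $E$ and $t$ letters after its last $E$. For some vertices $u$ and $v$, it contributes

- $O(w_s(u)w_t(v))$ if it has a single $E$, and
- $O(w_s(u)\,\sigma^{\ell-2-s-t}\,w_t(v))$ otherwise.

Here $u$ is an authority exactly when $s$ is even, and $v$ is an authority exactly when $t$ is odd.

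Take logarithms to the base $Q^{1/L}$. Lemma 4(a) gives $\log\sigma\le1$. Let $x,\xi$ be the logarithms of $y,\lambda$ for $(u,s)$, and let $x',\xi'$ be those for $(v,t)$. Apply Lemma 3(b,c) to $v$, and apply it to $u$ with $\ell-1$ in place of $\ell$, using $w_{\ell-1}\le w_\ell$. Together with (1), this gives
$$0\le x\le s\xi,\quad 0\le x'\le t\xi',\quad 0\le\xi,\xi'\le1,\quad x+(L-1)\xi\le L,\quad x'+L\xi'\le L. \tag{10}$$

Put $X=\max\{x,x'\}$, so that $\log Z\ge L+2(1-\theta)X$, and let
$$\Phi=x-s(1-\xi)+x'-t(1-\xi')-2\theta-2(1-\theta)X .$$
The contribution of the word, divided by $Z$, is $O(Q^{\Phi/L})$ for a single $E$ and $O(Q^{(\Phi-1)/L})$ otherwise. The region (10) is compact and $Q\to\infty$. So it suffices to show that the relevant exponent is negative at every point of (10).

Suppose that the word has several $E$'s. From (10) we get $s\ge x$, $t\ge x'$, $1-\xi\ge(x-1)/L$ and $1-\xi'\ge x'/L$. Hence
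$$\Phi-1\le\Big(\theta x-\frac{x(x-1)}L\Big)+\Big(\theta x'-\frac{x'^2}L\Big)-2\theta-1\le\frac{L\theta^2}2+\frac1{4L}-\frac{3\theta}2-1 .$$
The last expression is convex in $L$ and is negative at $L=2$ and at $L=2p^2$. So it is negative between them.

Suppose that the word has a single $E$, so that $s+t=\ell-1$. There are three cases.

- If $t=0$, then $x'=0$ and $\Phi\le X-2\theta-2(1-\theta)X<0$.
- If $t\ge1$ and $X\le1$, we use $x'-t(1-\xi')\le X(1-t/L)$ to get $\Phi\le-tX/L-2\theta(1-X)<0$.
- If $t\ge1$ and $X>1$, then $s\le L-1$, so we also have $x-s(1-\xi)\le X-s(X-1)/(L-1)$. Moreover (10) forces $X<L$, so $X/L>(X-1)/(L-1)$. Therefore
$$\Phi\le2\theta(X-1)-\frac{s(X-1)}{L-1}-\frac{tX}L<(X-1)\Big(2\theta-\frac{\ell-1}{L-1}\Big)\le0 .$$

*Instability.* Let $\ell\ge2(p+2)^2$. Choose an odd $t$ such that $z=t+1$ is within 1 of $P=p+4$. Then $\ell\ge2t+3$. For a large integer $r$, put $q=r^{\ell+t}$ and $M=r^{2t}$. Let $H$ have three components.

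1. A complete $r^2$-ary tree of depth $t$ whose root is an authority.
2. An authority root joined to $r^2$ hubs. These hubs are joined to $r^2$ further authorities by an $r$-regular bipartite graph. Each of these authorities is the root of a complete $r^2$-ary tree of depth $t-1$.
3. A hub with $g=\lceil q^{2/L}\rceil=O(M)$ out-links.

In each of the first two components, the layer at distance $i$ from the root has $r^{2x_i}$ vertices, with $0\le x_i\le t$. Each of these has $r^{1+x_j-x_i}$ neighbors in an adjacent layer $j$. The exponents telescope along a walk, so $w_\ell\le2^\ell r^{\ell+t-x_i}$ on layer $i$. Since $\theta\le1/2$, the weights have $L_p$ norm $O(q)$. The weights of the star have norm $g^{L/2}=O(q)$.

Add links from the center of the star to both roots. Consider the walks that climb the second component from its last layer, enter the star, stay there for $\ell-2t-3$ steps, and then descend the first component. They give $J\ge r^{4t+1}g^{(\ell-2t-3)/2}$. Therefore
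$$\log_r\frac J{M^{1-\theta}q}\ge2\theta(t-1)-1-\frac{2(t+1+\theta)(t+1-2\theta)}L\ge\theta(2z-P)-\frac{2z^2}L .$$
The right side is nonnegative, because
$$\frac{2pz^2}{2z-P}=2pP+\frac{2p(z-P)^2}{2z-P}\le2p^2+8p+2\le L .$$
Lemma 2 completes the proof. □

### 5.4 Normalization in $L_\infty$

We now allow the number of iterations to depend on the number of pages.

**Theorem 4** *Let $n=n(N)\ge1$. Then $K_{2n}$ is $L_\infty$-stable if and only if $n=o(\log N)$.*

**Proof:** Suppose that $n\ge c\ln N$ for some $c>0$ and infinitely many $N$. Let $G$ be the directed cycle, so that $a=\mathbf 1$. Add $k$ links into one page, where $k$ is a constant with $c\ln(k+1)\ge2$. That page now has weight at least $(k+1)^n\ge N^2$, while at least $N-k-1$ pages keep weight 1.

Let $\alpha\ge1$. If $\beta\le\alpha/2$, then $\|\alpha a-\beta a^+\|_1\ge(N-k-1)/2$. Otherwise this norm is at least $N^2/2-1$. Hence $D_\infty\ge1/2-o(1)$.

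Now let $n=o(\log N)$. As before, it suffices to prove that $\Delta=o(\sqrt Z)$. By Lemma 4(a), $Z\ge N\sigma^{2n}$. Suppose that $w_s(u)\le\eta\sqrt N\sigma^s$ for all $u$ and all $s<n$. Then (3) gives
$$\Delta\le\eta\sqrt N\big((\sigma+k)^n-\sigma^n\big)\le\eta\sqrt Z\,\big(e^{kn/\sigma}-1\big). \tag{11}$$
By the Cauchy–Schwarz inequality we may always take $\eta=1$. This settles the case $\sigma\ge\ln N$.

For $\sigma<\ln N$ we follow Carne [3]. Let $T_j$ be the Chebyshev polynomials, and let $S_s$ be a sum of $s$ independent uniform signs. Then
$$(B/\sigma)^s=\mathbf E\,T_{|S_s|}(B/\sigma).$$
The vector $T_j(B/\sigma)\delta_u$ has Euclidean norm at most 1 and is supported within distance $j$ of $u$. All degrees are at most $\sigma^2$, so its support has at most $(2\sigma)^{2j}$ vertices. Its sum over either side is therefore at most $\min\{(2\sigma)^j,\sqrt N\}$.

Put $R=\ln N/(4\ln(2\sigma))$. Hoeffding's inequality [5] gives $\mathbf P(|S_s|>R)\le2e^{-R^2/(2n)}$. So (11) holds with
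$$\eta=N^{-1/4}+2e^{-R^2/(2n)} .$$
We have $e^{kn/\sigma}=N^{o(1)}$ and $R^2/n\to\infty$. Moreover,
$$\frac{kn/\sigma}{R^2/n}=16k\Big(\frac n{\ln N}\Big)^2\frac{\ln^2(2\sigma)}\sigma\to0 .$$
Hence $\eta e^{kn/\sigma}\to0$, and $\Delta=o(\sqrt Z)$. □

## 6 Summary

We have located the point between pSALSA and the limit of Kleinberg's algorithm at which stability is lost. For every finite $p$, the iterates $(A^TA)^n\mathbf 1$ lose it after an explicit constant number of iterations. For $p=\infty$ they lose it when $n$ reaches the order of $\log N$. For $p=1$ we classified every number of steps and found the exact order of the sensitivity in each stable case. These are asymptotic worst-case statements, and a rate such as $m^{-1/40}$ offers little protection on a base set of realistic size.

Several questions remain. For an odd number of steps we have not found the exact threshold when $p>1$: Theorem 3 leaves a window of width $O(p)$ for $p\ge2$, and does not cover $1<p<2$. Our examples are mostly disconnected and have very unequal degrees, so it would be interesting to know how the thresholds move under restrictions on the degree sequence. One can also ask for the corresponding thresholds for the Hub-Averaging and Authority-Threshold iterations of [2].
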